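# The last-iterate exponent of Mann's iteration for nonspreading mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\alpha x_n+(1-\alpha)Sx_n$, with constant $\alpha\in(0,1)$, for a nonspreading mapping $S$ in a Hilbert space, started within distance one of a fixed point. We prove that the worst possible value of $\|x_n-Sx_n\|$ is $n^{-\gamma(\alpha)+o(1)}$, where $\gamma(\alpha)$ is given by an extremal problem for functions of one real variable. The exponent is continuous and strictly increasing in $\alpha$, lies between $1/4$ and $4/9$, and exceeds $1/4$ by an amount of order $\sqrt\alpha$. Moreover, no prescribed sequence of weights in $[0,1)$ guarantees the rate $n^{-4/9}$. In particular, the rate $n^{-1/2}$ known for nonexpansive mappings fails by a power of $n$. We also determine the exponent for $\lambda$-hybrid mappings with $0\le\lambda<1$.

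**Keywords:** Nonspreading mapping, Mann iteration, Asymptotic regularity, Function of negative type.

## 1 Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$, and $F(S)$ denotes the fixed point set of $S:C\to C$. Following Kohsaka and Takahashi [9], we call $S$ *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\qquad(x,y\in C).$$
Expanding the squares shows that this is the case $\lambda=0$ of the inequality
$$\|Sx-Sy\|^2\le\|x-y\|^2+2(1-\lambda)\langle x-Sx,\,y-Sy\rangle,\tag{1.1}$$
which defines the *$\lambda$-hybrid* mappings of Aoyama, Iemoto, Kohsaka and Takahashi [1]. The case $\lambda=1$ gives the nonexpansive mappings.

Building on work of Iemoto and Takahashi [8], Plubtieng and Chornphrom [12] considered the scheme
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_nx_n,\qquad \alpha_n\in[a,b]\subset(0,1),\tag{1.2}$$
with $S$ nonspreading and each $T_n$ nonexpansive. Under further hypotheses on $\{T_n\}$ they obtained weak convergence to a common fixed point, and they applied this to equilibrium problems. For every common fixed point $v$, their estimate [12, (3.2)] yields
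$$\sum_n\alpha_n(1-\alpha_n)\|x_n-ST_nx_n\|^2\le\|x_0-v\|^2 .$$
Thus the smallest of the first $n$ residuals is $O(n^{-1/2})$, and the weights affect only the constant. We ask whether the same is true of the last residual. The question already arises for $T_n=I$, when (1.2) is Mann's iteration
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sx_n.\tag{1.3}$$

For nonexpansive $S$ the residuals of (1.3) do not increase, so the answer is yes. On bounded convex sets the rate $n^{-1/2}$ then holds even in normed spaces, by results of Baillon and Bruck [2] and Cominetti, Soto and Vaisman [6]; see Bravo and Cominetti [4] for its sharpness. For nonspreading mappings there are qualitative convergence theorems, such as those of [8, 12] and those of Suzuki [14] for a related class. We know of no earlier determination of the last-iterate exponent of (1.3).

In this paper we show that the answer is no, and that the weights affect the exponent itself. Let $\mathcal N$ be the set of functions
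$$f(\xi)=\int_{[0,\infty)}\frac{2(1-\cos\omega\xi)}{\omega^2}\,\mu(d\omega),\qquad\xi\in\mathbb R,\tag{1.4}$$
where $\mu$ is a positive measure of mass at most one and the integrand is $\xi^2$ at $\omega=0$. For $0<\kappa<1$ put
$$L_\beta f=f''-\tfrac12\xi f'+\beta f,\qquad
\beta^*(\kappa)=\inf\{\beta>0:\ L_\beta f\ge2\kappa\text{ on }\mathbb R\text{ for some }f\in\mathcal N\},$$
and define
$$\gamma(\alpha)=\tfrac12\,\beta^*\!\Big(\frac{\alpha}{1+\alpha}\Big),\qquad0<\alpha\le1.$$
For nonspreading mappings and $\alpha_n\equiv\alpha\in(0,1)$, we prove that the worst-case residual of (1.3) is $n^{-\gamma(\alpha)+o(1)}$. The function $\gamma$ is strictly increasing, and for example $0.39<\gamma(1/2)<0.42$. No prescribed sequence $\{\alpha_n\}\subset[0,1)$ has a worst-case exponent larger than $\gamma(1)$, which is less than $4/9$.

Our lower bounds allow variable weights and apply to (1.2). Our upper bound concerns (1.3) with a constant weight. We do not obtain a closed form for $\gamma$, nor do we determine the factor $n^{o(1)}$.

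## 2 Preliminaries

A continuous even function $f$ with $f(0)=0$ is of *negative type* if $\sum_{i,j}c_ic_jf(\xi_i-\xi_j)\le0$ for all finite real families with $\sum_ic_i=0$.

**Lemma 2.1.** [11, 13] *The functions of negative type on $\mathbb R$ are the finite-valued functions of the form (1.4), with $\mu$ a positive measure of arbitrary mass. If $f$ is of negative type, then $e^{-tf}$ is positive definite for every $t>0$.*

By Fatou's lemma, $\mathcal N$ therefore consists of the functions of negative type with $f(\xi)\le\xi^2$. Formula (1.4) shows that every $f\in\mathcal N$ is $C^2$, that $\sqrt f$ is subadditive and $1$-Lipschitz, and that
$$|f''|\le2,\qquad f'^2\le4f.$$
In particular, $\mathcal N$ is compact for locally uniform convergence. If $f\in\mathcal N$, then $(1-e^{-tf})/t\in\mathcal N$. Also $\Phi_\sigma(f)\in\mathcal N$, where
$$\Phi_\sigma(r)=\frac{(1+r)^\sigma-1}{\sigma},\qquad0<\sigma<1,$$
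because $\Phi_\sigma(r)\le r$ and $\Phi_\sigma$ is a positive mixture of the functions $1-e^{-tr}$.

The next lemma follows the usual minimax proof of Kirszbraun's theorem; compare Minty [10].

**Lemma 2.2.** *Let $0\le\lambda\le1$. A mapping from a nonempty subset of $H$ into $H$ that satisfies (1.1) extends to a $\lambda$-hybrid mapping of $H$ into itself.*

*Proof.* By Zorn's lemma it suffices to extend $S$ to one new point $x$. We need $y$ such that
$$\phi_z(y):=\|y-Sz\|^2-\|x-z\|^2-2(1-\lambda)\langle x-y,z-Sz\rangle\le0$$
for every $z$ in the domain. The sets $\{\phi_z\le0\}$ are weakly compact, so we may consider finitely many points $z_i$. By the minimax theorem on the convex hull of the $Sz_i$, it is enough to show that $\sum p_i\phi_{z_i}(\bar y)\le0$ for every probability vector $(p_i)$, where $\bar y=\sum p_iSz_i$.

Put $\bar z=\sum p_iz_i$ and $\bar e=\bar z-\bar y$. Averaging (1.1) with weights $p_ip_j$ gives
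$$\sum p_i\|Sz_i-\bar y\|^2\le\sum p_i\|z_i-\bar z\|^2+(1-\lambda)\|\bar e\|^2.$$
Hence
$$\sum p_i\phi_{z_i}(\bar y)\le-\|x-\bar z+(1-\lambda)\bar e\|^2-\lambda(1-\lambda)\|\bar e\|^2\le0.\qquad\square$$

The remaining lemmas concern $\beta^*$. The eigenvalue problem in the next proof also occurs in Breiman's work [5] on square root boundaries for Brownian motion.

**Lemma 2.3.** *For $0<\kappa<1$ we have $\beta^*(\kappa)<1$ and*
$$\tfrac12+\tfrac12\sqrt\kappa\le\beta^*(\kappa)\le\tfrac12+\sqrt\kappa .$$
*Moreover, $\beta^*(1/3)<5/6$ and $\beta^*(1/2)<8/9$.*

*Proof.* We begin with the upper bounds. Let $1/2\le\beta<1$ and put
$$h_t(\xi)=1-e^{-t\xi^2/4},\qquad P(t)=t^{-\beta}(1+t)^{\beta+1/2},\qquad m(t)=\frac{P(t)}{t(1+t)}.$$
Differentiation gives
$$L_\beta h_t=\tfrac t2+(\beta-\tfrac t2)h_t-t(1+t)\partial_th_t,\qquad P'=(\tfrac t2-\beta)m,$$
so $mL_\beta h_t=\frac t2m-\partial_t(Ph_t)$. For $B>0$ let
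$$J=\frac12\int_0^Btm(t)\,dt,\qquad f=\frac2J\int_0^Bh_t\,m(t)\,dt.$$
Then $f\in\mathcal N$. Since $P(t)h_t\to0$ as $t\to0$, we have $L_\beta f\ge2(1-P(B)/J)$. By differentiating $t^{1-\beta}(1+t)^{\beta-1/2}$ we find
$$J=B^{1-\beta}(1+B)^{\beta-1/2}+(\beta-\tfrac12)\int_0^Bt^{-\beta}(1+t)^{\beta-3/2}\,dt.$$
With $z=B/(1+B)$, the last integral is at least $\int_0^Bt^{-\beta}(1+t)^{\beta-2}dt=z^{1-\beta}/(1-\beta)$. Also $P(B)=z^{-\beta}(1-z)^{-1/2}$. Consequently $\beta^*(\kappa)\le\beta$ whenever
$$z\Big(1+\frac{2\beta-1}{2-2\beta}\sqrt{1-z}\Big)\ge\frac1{1-\kappa}\quad\text{for some }z\in(0,1).\tag{2.1}$$

Condition (2.1) holds for $\beta$ close to $1$, so $\beta^*(\kappa)<1$. This settles the bound $\frac12+\sqrt\kappa$ for $\kappa\ge1/4$. For $\kappa<1/4$ take $\beta=\frac12+\sqrt\kappa$ and $z=1-\kappa$. The left side of (2.1) is then at least $(1-\kappa)/(1-2\kappa)\ge1/(1-\kappa)$. Finally, (2.1) holds strictly for $(\kappa,\beta,z)=(\frac13,\frac56,\frac{21}{25})$ and $(\frac12,\frac89,\frac34)$.

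For the lower bound, suppose that $f\in\mathcal N$ and $L_\beta f\ge2\kappa$. Put $r=\sqrt{\kappa/\beta}$, $g=f-2r^2$ and $w=e^{-\xi^2/4}$. Then
$$-(g'w)'\le\beta gw,\qquad g\le\xi^2-2r^2.$$
Integration gives $\int_0^\infty gw\ge0$. It follows that $r\le1$ and, since $g(0)<0$, that $g_+\not\equiv0$. Multiplying the differential inequality by $g_+$, which vanishes on $[0,\sqrt2r]$, and integrating gives $\beta\ge\Lambda(\sqrt2r)$, where
$$\Lambda(l)=\inf_{u(l)=0}\frac{\int_l^\infty u'^2w}{\int_l^\infty u^2w}.$$
The positive eigenfunctions $\xi$ and $\xi^2-2$ show that $\Lambda(0)=1/2$ and $\Lambda(\sqrt2)=1$. The substitution $\psi(t)=(u\sqrt w)(t+l)$ gives
$$\Lambda(l)=\inf_{\psi(0)=0,\ \|\psi\|_2=1}\int_0^\infty\Big(\psi'^2+\Big(\frac{(t+l)^2}{16}-\frac14\Big)\psi^2\Big)dt .$$
Thus $\Lambda(l)-l^2/16$ is an infimum of affine functions, and so is concave. Interpolating between $0$ and $\sqrt2$, we obtain $\varepsilon:=2\beta-1\ge r(3+r)/4$. Since $r\le1$,
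$$\frac{\varepsilon^2}{1+\varepsilon}\ge\frac{r^2(3+r)^2}{4(4+3r+r^2)}\ge\frac{r^2}2=\frac\kappa{1+\varepsilon}.$$
Hence $\varepsilon\ge\sqrt\kappa$. $\square$

**Lemma 2.4.** *Let $\beta^*(\kappa)<\beta<1$. There are $\kappa'>\kappa$ and an even positive definite function $k\in C^2(\mathbb R)$ such that $k''(0)=-1$, the functions $k,k',k''$ decay faster than every power, $2(k(0)-k)\in\mathcal N$, and*
$$-2k''+\xi k'+2\beta(k(0)-k)\ge2\kappa'.\tag{2.2}$$

*Proof.* Choose $\beta_0<\beta_1<\beta$ and $f\in\mathcal N$ with $L_{\beta_0}f\ge2\kappa$. Multiplying $f$ by $2/f''(0)\ge1$, we may assume that $f''(0)=2$.

We claim that $f$ is bounded away from zero outside each neighbourhood of $0$. Otherwise there are $\xi_j\to\infty$ with $f(\xi_j)\to0$; if $f$ has a positive zero, take its multiples. Fix $t>0$. Subadditivity of $\sqrt f$ gives $f(\xi_j+t)\to f(t)$. On the other hand, $f'(\xi)\le(4+2f(\xi))/\xi$ for $\xi>0$, and $f$ is uniformly bounded on the intervals $[\xi_j,\xi_j+t]$. So $f(\xi_j+t)\to0$. Thus $f\equiv0$, which is impossible.

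Since $L_{\beta_1}f=L_{\beta_0}f+(\beta_1-\beta_0)f$ and $L_{\beta_1}f(0)=2>2\kappa$, the claim gives $\inf L_{\beta_1}f>2\kappa$. The function $g(\xi)=\Phi_{\beta_1}(\xi^2)$ belongs to $\mathcal N$ and satisfies $\frac12\xi g'\le\beta_1g+1$, so $L_{\beta_1}g\ge-3$. Hence, for small $\eta>0$, the function $f_1=(1-\eta)f+\eta g$ satisfies $L_{\beta_1}f_1\ge2\kappa'$ for some $\kappa'\in(\kappa,1)$.

Put $E=e^{-\varepsilon f_1}$ and $f_2=(1-E)/\varepsilon\in\mathcal N$. Using $f_1'^2\le4f_1$ and $Ef_1\le f_2$, we get
$$L_\beta f_2\ge E\big(2\kappa'-(\beta_1+4\varepsilon)f_1\big)+\beta f_2\ge2\kappa'+(\beta-\beta_1-6\varepsilon)f_2.$$
For small $\varepsilon>0$, the function $k=E/(2\varepsilon)$ has all the required properties. Its decay, and that of its derivatives, follows from $f_1\ge\eta g$. $\square$

**Lemma 2.5.** *The function $\beta^*$ is continuous and strictly increasing on $(0,1)$.*

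*Proof.* It is nondecreasing by definition, and right continuous by Lemma 2.4. Left continuity follows from the compactness of $\mathcal N$, since the inequalities $L_\beta f_j\ge2\kappa_j$ pass to locally uniform limits in the sense of distributions.

Now let $L_\beta f\ge2\kappa$ with $f\in\mathcal N$ and $\frac12\le\beta<1$. For $0<\eta\le\frac12$, write $\Phi$ and $\Phi'$ for the values of $\Phi_{1-\eta}$ and its derivative at $f$. Then
$$f\Phi'=(1-\eta)\Phi+1-\Phi',\qquad1-\Phi'\le\eta\log(1+f),\qquad\Phi\ge2(\sqrt{1+f}-1).$$
The chain rule and $f'^2\le4f$ give
$$\begin{aligned}
L_{\beta-\eta/4}\big(\Phi_{1-\eta}(f)\big)&\ge(2\kappa-\beta f)\Phi'-4\eta+(\beta-\tfrac\eta4)\Phi\\
&\ge2\kappa-\eta\big(4+3\log(1+f)-\tfrac12(\sqrt{1+f}-1)\big)\\
&\ge2(\kappa-K\eta)
\end{aligned}$$
with an absolute constant $K$. Hence $\beta^*(\kappa-K\eta)\le\beta^*(\kappa)-\eta/4$ for all small $\eta>0$. $\square$

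## 3 Rate of convergence theorems

In this section $0\le\lambda<1$ is fixed. We first prove the upper bound. The idea is that orbits with a large last residual, averaged over time at the appropriate scales, produce a function admissible in the definition of $\beta^*$.

**Theorem 3.1.** *Let $\alpha\in(0,1)$, $\kappa=\alpha/(1-\lambda+\alpha)$ and $0<\beta<\beta^*(\kappa)$. There is a constant $K=K(\lambda,\alpha,\beta)$ with the following property. If $S:C\to C$ is $\lambda$-hybrid, $v\in F(S)$, and $\{x_n\}$ is given by (1.3) with $x_0\in C$ and $\alpha_n\equiv\alpha$, then*
$$\|x_n-Sx_n\|^2\le K\|x_0-v\|^2n^{-\beta}\qquad(n\ge1).$$

*Proof.* By translation and scaling, assume that $v=0$ and $\|x_0\|\le1$. Put $c=(1-\lambda+\alpha)/(1-\alpha)$ and $U=\alpha I+(1-\alpha)S$. With $u=x-Ux$ and $\tilde u=y-Uy$, inequality (1.1) becomes
$$\|Ux-Uy\|^2-\|x-y\|^2\le c\big(2\langle u,\tilde u\rangle-\kappa\|u\|^2-\kappa\|\tilde u\|^2\big).\tag{3.1}$$
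For real $t\ge0$ and $h\ge-t$ define
$$x(t)=x_{\lfloor t\rfloor},\qquad d(t)=\|x(t+1)-x(t)\|^2,\qquad D(t,h)=\|x(t+h)-x(t)\|^2.$$
Taking $y=0$ in (3.1) gives
$$\|x(t)\|\le1,\qquad\int_0^\infty d(t)\,dt\le\frac1{c\kappa}.\tag{3.2}$$
Applying (3.1) to $x(t)$ and $x(t+h)$, and expressing the inner product through distances, gives
$$\begin{aligned}
\kappa\big(d(t)+d(t+h)\big)\le{}&D(t,h+1)+D(t+1,h-1)-D(t,h)-D(t+1,h)\\
&+c^{-1}\big(D(t,h)-D(t+1,h)\big).
\end{aligned}\tag{3.3}$$

Suppose that the theorem is false. Then there is a sequence of such orbits, each with an index $N$, along which $N^\beta d(N)\to\infty$. All limits below refer to this sequence, whose index we suppress. Replacing $N$ by an integer at which $d$ attains its maximum on $[N,\infty)$, we may assume that
$$d(t)\le d(N)\qquad(t\ge N).\tag{3.4}$$

*Step 1: the weights.* Choose integers $q\to\infty$ with $q^\beta=o(N^\beta d(N))$. By (3.2), $q=o(N)$. Put $M=N+q$ and $A=[M/2,\,M-\sqrt q\,]$. For $t<M$ let
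$$\ell(t)=\sqrt{c(M-t)},\qquad p(t)=\varphi\Big(\frac{M-t}q\Big),\quad\text{where }\varphi(r)=\frac{r^2}{(1+r)^{2+\beta}}.$$
Since $-\beta\le r\varphi'(r)/\varphi(r)\le2$, we have
$$\frac{p'}{p}\le\frac{c\beta}{\ell^2},\qquad\frac{\ell'}{\ell}=-\frac c{2\ell^2}.\tag{3.5}$$
Moreover, $\delta:=\sup_A1/\ell\to0$. For each fixed $R$,
$$\frac{p(u)}{p(t)}\to1,\quad\frac{\ell(u)}{\ell(t)}\to1\qquad\text{uniformly for }t\in A,\ |u-t|\le R\ell(t),\tag{3.6}$$
and these points $u$ eventually lie in $[1,M)$.

Let $Z=\int_Ap(t)d(t)\,dt$. The interval $[N,N+1]$ alone shows that $Z$ is at least a fixed positive multiple of $d(N)$.

The ends of $A$ are negligible in the following sense. If $t_*$ is an endpoint of $A$, $R$ is fixed and $B=[t_*-R\ell(t_*),t_*+R\ell(t_*)]$, then
$$p(t_*)\Big(\int_Bd(t)\,dt+(\operatorname{diam}x(B))^2\Big)=o(Z).\tag{3.7}$$
Indeed, at $t_*=M/2$ the bracket is bounded by (3.2), and $p(t_*)\le(2q/N)^\beta=o(d(N))$. At $t_*=M-\sqrt q$ we have $p(t_*)\le1/q$, and the bracket is $O(\sqrt q\,d(N))$ by (3.4).

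For bounded $\eta$, the substitution $u=t+\ell(t)\eta$ has Jacobian $1+o(1)$ on $A$. So (3.6) and (3.7) give
$$\frac1Z\int_Ap(t)\,d(t+\ell(t)\eta)\,dt\to1\qquad\text{locally uniformly in }\eta\in\mathbb R.\tag{3.8}$$

*Step 2: a limit function.* For $\xi_1\le\xi_2$ and $t\in A$, the triangle inequality gives
$$\operatorname{diam}x\big([t+\ell\xi_1,t+\ell\xi_2]\big)\le\ell\int_{\xi_1-\delta}^{\xi_2}\sqrt{d(t+\ell\eta)}\,d\eta,\qquad\ell=\ell(t).$$
By Minkowski's inequality and (3.8), locally uniformly in $\xi_1,\xi_2$,
$$\Big(\int_A\frac{p}{Z\ell^2}\big(\operatorname{diam}x([t+\ell\xi_1,t+\ell\xi_2])\big)^2dt\Big)^{1/2}\le\xi_2-\xi_1+o(1).\tag{3.9}$$
Let $X(\xi)$ be the function $t\mapsto x(t+\ell(t)\xi)-x(t)$, regarded as an element of $L^2(A,\,p\,dt/(Z\ell^2);H)$. By (3.9),
$$\|X(\xi_1)-X(\xi_2)\|\le|\xi_1-\xi_2|+o(1),\qquad X(0)=0.$$
After passing to a subsequence, $\|X(\xi)\|^2$ therefore converges locally uniformly to a continuous function $f$ with $0\le f(\xi)\le\xi^2$.

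Fix $\xi,\eta$ and write $u=t+\ell(t)\eta$. Then
$$\|X(\eta+\xi)-X(\eta)\|^2=\int_A\frac{p(t)}{Z\ell(t)^2}\,D(u,\ell(t)\xi)\,dt.$$
By (3.6) and (3.9), replacing $\ell(t)\xi$ by $\ell(u)\xi$ changes the square root of the integral by $o(1)$. We then change variables to $u$ and use (3.6) and (3.7). This gives
$$\|X(\eta+\xi)-X(\eta)\|^2\to f(\xi).$$
Thus $f(\xi-\eta)$ is a limit of squared Hilbert space distances. Hence $f$ is of negative type, and $f\in\mathcal N$.

*Step 3: the limit inequality.* Let $W\ge0$ be smooth with compact support, and put
$$w(t,h)=\frac{p(t)}{\ell(t)}\,W\Big(\frac h{\ell(t)}\Big).$$
Multiply (3.3) by $w/Z$ and integrate over $A\times\mathbb R$. By (3.8), the left side tends to $2\kappa\int W$.

On the right we move the shifts onto $w$. The resulting boundary terms are $o(1)$ by (3.7). What remains is $Z^{-1}\iint w^*D$, where
$$w^*(t,h)=w(t,h-1)+w(t-1,h+1)-w(t,h)-w(t-1,h)+c^{-1}\big(w(t,h)-w(t-1,h)\big).$$
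For each $i,j$ we have $\partial_t^i\partial_h^jw=O(p\,\ell^{-1-2i-j})$. Taylor's formula and (3.5) give, with $\xi=h/\ell$,
$$w^*=w_{hh}+c^{-1}w_t+O(p\ell^{-4})\le\frac p{\ell^3}\Big(W''+\tfrac12(\xi W)'+\beta W+O(\delta)\Big).$$
Here all terms, including the errors, vanish outside a fixed bounded range of $\xi$. Since $D\ge0$, passing to the limit yields
$$2\kappa\int W\le\int\big(W''+\tfrac12(\xi W)'+\beta W\big)f=\int W\,L_\beta f.$$
As $W$ was arbitrary, $L_\beta f\ge2\kappa$. This contradicts $\beta<\beta^*(\kappa)$. $\square$

For the lower bound we prescribe an orbit and extend the mapping afterwards. This strategy goes back to Genel and Lindenstrauss [7]; see Bauschke and Tung [3] for a recent counterexample for firmly nonexpansive mappings built on a mesh of shrinking steps. Our orbit lies on a spiral, along which the residual grows as the orbit moves inwards.

**Theorem 3.2.** *Let $0<b\le1$, $\kappa=b/(1-\lambda+b)$ and $\beta>\beta^*(\kappa)$. There is $\delta=\delta(\lambda,b,\beta)>0$ with the following property. For every sequence $\{\alpha_n\}\subset[0,1)$ with $\alpha_n\le b$ and every $N\ge1$, there are a $\lambda$-hybrid mapping $S:\ell^2\to\ell^2$ with $S0=0$ and a unit vector $x_0$ such that (1.3) satisfies*
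$$\|x_N-Sx_N\|^2\ge\delta N^{-\beta}.$$

*Proof.* By Lemma 2.3 we may assume that $\beta<1$. Take $k$ and $\kappa'$ from Lemma 2.4. Letting $\xi\to\infty$ in (2.2) gives
$$\beta k(0)\ge\kappa'>\kappa.\tag{3.10}$$
By Bochner's theorem there is a curve $\Gamma:\mathbb R\to\ell^2$ with $\langle\Gamma(\xi),\Gamma(\eta)\rangle=k(\xi-\eta)$. Since $k\in C^2$, this curve is $C^1$, its derivative is uniformly continuous, and $\langle\Gamma'(\xi),\Gamma'(\eta)\rangle=-k''(\xi-\eta)$. Put $\nu=1-\lambda+b$, so that $\nu\kappa=b$, and define
$$\theta(s)=2\sqrt{s/\nu},\qquad y(s)=\theta^\beta\,\Gamma(\theta),\qquad\rho(s)=\theta^\beta\frac{d\theta}{ds}=\frac2\nu\,\theta^{\beta-1}.$$
For a large number $s_*$ let
$$s_n=s_*+\sum_{i=n}^N(1-\alpha_i),\qquad x_n=y(s_n)\qquad(0\le n\le N+1).$$
These points have distinct nonzero norms. Set $S0=0$ and
$$e_n=\frac{x_n-x_{n+1}}{1-\alpha_n},\qquad Sx_n=x_n-e_n\qquad(0\le n\le N).$$
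Then (1.3) holds for $n\le N$. We check (1.1) on $\{0,x_0,\dots,x_N\}$. Below, $o(1)$ refers to $s_*\to\infty$ and is uniform in $N$, the weights and the indices.

Write $s,x,e,\alpha,\theta,\rho$ for the quantities at one index, and use tildes for those at another. Put $\xi=\theta-\tilde\theta$. The vector $e$ is the mean of $y'$ over $[s-1+\alpha,s]$, and $y'=\rho(\Gamma'+\beta\Gamma/\theta)$. So $e=\rho(\Gamma'(\theta)+o(1))$, and
$$\|e\|^2=\rho^2(1+o(1)),\qquad\langle e,\tilde e\rangle=\rho\tilde\rho\,(-k''(\xi)+o(1)).\tag{3.11}$$
Since $\frac d{ds}\|y\|^2=\nu\beta k(0)\rho^2$, we also have
$$2\langle e,x\rangle-\|e\|^2=\frac{\|y(s)\|^2-\|y(s-1+\alpha)\|^2}{1-\alpha}-\alpha\|e\|^2=\rho^2\big(\nu\beta k(0)-\alpha+o(1)\big).\tag{3.12}$$
By (3.10) this is positive for large $s_*$, which is (1.1) for the pair $x,0$.

Next consider $G(s,\tilde s)=\langle y(s),y(\tilde s)\rangle=(\theta\tilde\theta)^\beta k(\xi)$. Using $d\theta/ds=2/(\nu\theta)$, we compute
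$$G_s+G_{\tilde s}=\nu\rho\tilde\rho\Big(\beta\Big(1+\frac{\xi^2}{2\theta\tilde\theta}\Big)k-\tfrac12\xi k'\Big),$$
$$G_{ss}=\rho\tilde\rho\Big(1-\frac\xi\theta\Big)\Big(k''+O(\theta^{-1})(|k|+|k'|)\Big),$$
and symmetrically for $G_{\tilde s\tilde s}$. Here $k,k',k''$ are evaluated at $\xi$. Now $\langle e,\tilde x\rangle$ is a backward difference quotient of $G$ in $s$, with step $1-\alpha$. Taylor's formula, the decay of $k,k',k''$ and the uniform continuity of $k''$ give
$$2\langle e,\tilde x\rangle+2\langle\tilde e,x\rangle=\rho\tilde\rho\big(2\nu\beta k-\nu\xi k'-(2-\alpha-\tilde\alpha)k''+o(1)\big).\tag{3.13}$$

For the pair $x,\tilde x$, inequality (1.1) says that
$$Q:=2\langle e-\tilde e,x-\tilde x\rangle-\|e\|^2-\|\tilde e\|^2+2(2-\lambda)\langle e,\tilde e\rangle\ge0.$$
Substituting (3.11)–(3.13), we obtain
$$\begin{aligned}
Q={}&\nu\big[(\beta k(0)-\kappa)(\rho^2+\tilde\rho^2)+\rho\tilde\rho(-2k''+\xi k'-2\beta k)\big]\\
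&+(b-\alpha)(\rho^2+\rho\tilde\rho k'')+(b-\tilde\alpha)(\tilde\rho^2+\rho\tilde\rho k'')+o(1)(\rho^2+\tilde\rho^2).
\end{aligned}$$
By (2.2) and (3.10), the square bracket is at least
$$(\beta k(0)-\kappa')(\rho-\tilde\rho)^2+(\kappa'-\kappa)(\rho^2+\tilde\rho^2)\ge(\kappa'-\kappa)(\rho^2+\tilde\rho^2).$$
Since $k''\ge-1$, we have $\rho^2+\rho\tilde\rho k''\ge\rho(\tilde\rho-\rho)k''$. The last expression is $o(1)(\rho^2+\tilde\rho^2)$, because $\xi k''$ is bounded and
$$|\tilde\rho-\rho|\le\max(\rho,\tilde\rho)\,\frac{|\xi|}{\min(\theta,\tilde\theta)}.$$
The same holds with the two indices exchanged. Hence
$$Q\ge\big(\nu(\kappa'-\kappa)+o(1)\big)(\rho^2+\tilde\rho^2).$$

We may therefore fix $s_*$, depending only on $\lambda,b,\beta$, so that (1.1) holds on our set and $\|e_N\|\ge\frac12\rho(s_*+1)$. Extend $S$ to $\ell^2$ by Lemma 2.2. Since $s_0\le s_*+N+1$, we have $\|x_0\|^2=O(N^\beta)$. Rescaling so that $\|x_0\|=1$ completes the proof. $\square$

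A single mapping is enough to attain the exponent.

**Corollary 3.3.** *Let $b$, $\kappa$ and $\{\alpha_n\}$ be as in Theorem 3.2. There are a $\lambda$-hybrid self-mapping $S$ of the closed unit ball of $\ell^2$, with $S0=0$, and a starting point such that (1.3) satisfies*
$$\limsup_{n\to\infty}n^\beta\|x_n-Sx_n\|^2=\infty\qquad\text{for every }\beta>\beta^*(\kappa).$$

*Proof.* Apply Theorem 3.2 with $\beta_j=\beta^*(\kappa)+1/j$, obtaining constants $\delta_j$. Choose $N_j\to\infty$ with $4^{-j}\delta_j\ge N_j^{-1/j}$. Take the example for $\beta_j$ and $N_j$, and rescale it so that its starting point has norm $2^{-j}$. Each of these mappings satisfies $\|S_jx\|\le\|x\|$. Their Hilbert direct sum $S$ is therefore well defined, is $\lambda$-hybrid, and preserves the unit ball. Starting from the sum of the starting points, we get
$$\|x_{N_j}-Sx_{N_j}\|^2\ge N_j^{-\beta^*(\kappa)-2/j}.\qquad\square$$

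## 4 Applications

We first specialize to nonspreading mappings. For a given sequence of weights, let $R_n$ be the supremum of $\|x_n-Sx_n\|$ for (1.3). The supremum is taken over all $H$ and $C$, all nonspreading $S:C\to C$, and all $x_0\in C$ within distance one of a fixed point of $S$.

**Theorem 4.1.** *The following statements hold.*

1. *If $\alpha_n\equiv\alpha\in(0,1)$, then*
$$\lim_{n\to\infty}\frac{\log R_n}{\log n}=-\gamma(\alpha).$$
2. *The function $\gamma$ is continuous and strictly increasing on $(0,1]$, and*
$$\frac14+\frac14\sqrt{\frac\alpha{1+\alpha}}\le\gamma(\alpha)\le\frac14+\frac12\sqrt{\frac\alpha{1+\alpha}}.$$
*Moreover, $0.394<\gamma(1/2)<5/12$ and $0.426<\gamma(1)<4/9$.*
3. *For every sequence $\{\alpha_n\}\subset[0,1)$,*
$$\liminf_{n\to\infty}\frac{\log R_n}{\log n}\ge-\gamma(1),$$
*and $\gamma(1)$ is the smallest number for which this holds for all such sequences.*

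*Proof.* For (1), apply Theorems 3.1 and 3.2 with $\lambda=0$ and $b=\alpha$. Part (2) follows from Lemmas 2.3 and 2.5. The inequality in (3) follows from Theorem 3.2 with $b=1$. It is best possible by (1), because $\gamma(\alpha)\to\gamma(1)$ as $\alpha\to1$. $\square$

We can now answer the question about (1.2), including its version for equilibrium problems.

**Corollary 4.2.** *Let $\{\alpha_n\}\subset[a,b]\subset(0,1)$. There are data satisfying the hypotheses of [12, Theorem 3.1] for which (1.2) has*
$$\limsup_{n\to\infty}n^\sigma\|x_n-ST_nx_n\|=\infty\qquad\text{for every }\sigma>\gamma(b),$$
*and in particular for $\sigma=4/9$. The same holds for [12, Theorem 4.4], where the $T_n$ are resolvents of an equilibrium problem with a relaxed monotone mapping.*

*Proof.* Take $C$, $S$ and $x_0$ from Corollary 3.3 with $\lambda=0$, and let $T_n=I$. This family satisfies all the conditions of [12, Theorem 3.1]. For the second assertion, let the bifunction and the relaxed monotone mapping be zero, with $\eta(x,y)=x-y$ and $r_n=1$. The resolvents are then the identity on $C$. $\square$

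Finally, the rate $n^{-1/2}$ is lost as soon as $\lambda$ drops below $1$ in (1.1), and every exponent between $1/4$ and $1/2$ occurs.

**Corollary 4.3.** *Let $0\le\lambda<1$ and $\alpha_n\equiv\alpha\in(0,1)$, and define $R_n$ using $\lambda$-hybrid mappings. Then*
$$\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\frac12\,\beta^*\!\Big(\frac\alpha{1-\lambda+\alpha}\Big)\in\Big(\frac14,\frac12\Big).$$
*Every number in $(1/4,1/2)$ is the value of this limit for some pair $(\lambda,\alpha)$.*

*Proof.* The formula follows from Theorems 3.1 and 3.2. By Lemmas 2.3 and 2.5, $\beta^*$ maps $(0,1)$ onto $(1/2,1)$, and $\alpha/(1-\lambda+\alpha)$ takes every value in $(0,1)$. $\square$

## References

[1] K. Aoyama, S. Iemoto, F. Kohsaka and W. Takahashi, Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces, J. Nonlinear Convex Anal. 11 (2010) 335–343.

[2] J.-B. Baillon and R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 51–81.

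[3] H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[4] M. Bravo and R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018) 163–188.

[5] L. Breiman, First exit times from a square root boundary, in: Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. II, Part 2, 1967, 9–16.

[6] R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757–772.

[7] A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975) 81–86.

[8] S. Iemoto and W. Takahashi, Approximating common fixed points of nonexpansive mappings and nonspreading mappings in a Hilbert space, Nonlinear Anal. 71 (2009) e2082–e2089.

[9] F. Kohsaka and W. Takahashi, Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces, Arch. Math. 91 (2008) 166–177.

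[10] G. J. Minty, On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions, Bull. Amer. Math. Soc. 76 (1970) 334–339.

[11] J. von Neumann and I. J. Schoenberg, Fourier integrals and metric geometry, Trans. Amer. Math. Soc. 50 (1941) 226–251.

[12] S. Plubtieng and S. Chornphrom, Weak convergence theorem for finding common fixed points of a families of nonexpansive mappings and a nonspreading mapping in Hilbert spaces, Science and Technology RMUTT Journal 1, no. 1 (2011) 1–14.

[13] I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc. 44 (1938) 522–536.

[14] T. Suzuki, Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping, Fixed Point Theory Appl. 2014 (2014), Article 47.
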